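# Context-Aware Client Selection with Unknown Smoothness: When Adaptation Is Free in Nonparametric Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Context-aware client selection in Hierarchical Federated Learning (HFL) is a contextual combinatorial bandit problem. Existing policies partition the context space at a resolution computed from the smoothness of the unknown participation probabilities. This smoothness is rarely known, and an impossibility theorem has led the bandit literature to assume self-similarity in order to learn it. We show that no such assumption is needed. Our policy, Self-Auditing Client Selection (SACS), has no tuning parameter and competes with every dyadic partition on any fixed context sequence. It attains the minimax order in the horizon for all Hölder exponents at once, up to logarithms. We then settle the classical two-action problem with a margin condition and Hölder exponent at most one. Adaptation is free in every context dimension $D\ge2$. For $D=1$, matching upper and lower bounds give its exact polynomial price.

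## I. Introduction

In HFL, clients send model updates to Edge Servers (ESs), and an update is useful only if it arrives before a deadline. The Network Operator (NO) has a limited budget, so it must learn which client-ES pairs are likely to be on time. Qu et al. [1] model this task as a Contextual Combinatorial Multi-Armed Bandit (CC-MAB). Their policy, COCS, cuts a two-dimensional context space into equal squares and has regret $\tilde O(T^{(2\beta+2)/(3\beta+2)})$ for $\beta$-Hölder participation probabilities. The side of the squares is computed from $\beta$, and they name dynamic partitioning as a question for future work.

Behind this question lies a basic problem in nonparametric bandits. A regression method can choose its resolution from the data. A bandit policy that assumes too much smoothness stops sampling apparently poor actions, so it may never see the data that would correct it. Gur, Momeni and Wager [2] proved that, for certain parameters, optimality on a smoother class forces a polynomial loss on a rougher one. Adaptive policies have accordingly relied on self-similarity conditions, which make the smoothness estimable [2]–[4].

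In this paper, we do not estimate the smoothness. The policy instead checks whether it is losing utility. Evenly spread exploration is poor at this, because no cell receives enough samples to expose an error. We concentrate exploration on a few random cells, which serve as a sample of all the others. The contributions are as follows.

1) For CC-MAB with arbitrary contexts, time-varying constraints and an approximation oracle, SACS satisfies an oracle inequality over all dyadic partitions (Theorem 1). It therefore has regret $\tilde O(T^{(\beta+D)/(2\beta+D)})$ for every $\beta>0$ simultaneously (Theorem 2). This order is optimal even when $\beta$ is known.

2) For two actions with margin exponent $\alpha$ and $\beta\le\min\{1,1/\alpha\}$, one policy attains the minimax rate on every class when $D\ge2$. It knows neither exponent (Theorem 3).

3) For each $\alpha$ and $D$, we determine all achievable regret exponents as functions of $\beta$ in this range (Theorems 3 and 4). There, the obstruction found in [2] is confined to $D=1$.

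Section II reviews earlier work and Section III gives the model. Section IV presents SACS, and Section V treats the margin condition. Section VI gives examples and Section VII concludes. Proofs are in the appendices.

## II. Related Work

Three lines of work are relevant: nonparametric contextual bandits, adaptation, and non-stationary bandits.

For known smoothness, minimax rates are due to Rigollet and Zeevi [5], Perchet and Rigollet [6], and Hu, Kallus and Mao [7]. CC-MAB has been studied with fixed partitions [1], [8] and with zooming [9], which requires the metric and hence the smoothness. Bandit selection also remains in use in recent HFL systems [10].

The closest work on adaptation is [2], whose hidden-bump argument our lower bound sharpens. In continuum-armed bandits, adaptation has a polynomial price [11], and Hadiji [12] found the optimal trade-off. Free model selection over general policy classes is also impossible [13]. To our knowledge, no earlier contextual policy is minimax over full Hölder classes of unknown exponent, and the contextual trade-off was not known.

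In non-stationary bandits, randomly scheduled replays remove the need to know the number of changes [14], [15] or the smoothness in time [16]. Our audits carry this idea from time to the context space. We also borrow inverse-gap exploration [17], [18] and context-tree weighting [19]. The labeling rule in Section V is in the spirit of Lepski's method [20].

## III. System Model and Problem Formulation

### A. Client Selection

Index the client-ES pairs by $i\in[A]$, and let $T\ge\max\{A,2\}$. In round $t$, the NO sees contexts $\phi_{t,i}\in[0,1]^D$ and a nonempty family $\mathcal S_t$ of feasible selections. Each selection contains between $1$ and $K$ pairs. The family encodes coverage, budgets and the rule that a client serves one ES. Let $\mathcal A_t$ be the set of pairs that occur in some feasible selection.

The NO chooses $S_t\in\mathcal S_t$ and observes $X_{t,i}\in[0,1]$ for $i\in S_t$. The vectors $X_t$ are independent across rounds and have means $p_t$. Their coordinates may be dependent. Contexts, feasible families and means are arbitrary but fixed in advance.

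The known utility function $\mu(S;p)\in[0,K]$ satisfies
$$|\mu(S;p)-\mu(S;p')|\le\sum_{i\in S}|p_i-p'_i|.$$
This covers the expected number of timely clients and, for independent arrivals, the expected square root of that number. Up to scaling, these are the two utilities of [1].

### B. Oracle Solution and Regret

Given a vector $p'$ and $i\in\mathcal A_t$, an offline oracle returns a feasible $S\ni i$ with
$$\mu(S;p')\ge\delta\max_{S'\in\mathcal S_t:\,i\in S'}\mu(S';p').$$
An exact solver has $\delta=1$. For the linear problem of [1], fixing one pair leaves a generalized assignment problem, so $\delta=1/2$ is available in polynomial time [21]. With $S_t^*$ optimal for $p_t$, the regret is
$$R^\delta(T)=\sum_{t=1}^T\big[\delta\mu(S_t^*;p_t)-\mu(S_t;p_t)\big].$$

### C. Partition Models

Let $H=\lceil\log_2T\rceil$. A *cube* is a dyadic subcube of $[0,1]^D$ of depth at most $H$. Fix a finite class $\mathcal F$ of functions from $[0,1]^D$ to $[0,1]$, used on any cube by rescaling.

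A *model* $f$ gives each pair a partition into cubes and a member of $\mathcal F$ on each cube. Let $|f|$ be its total number of cubes, and let $f_{t,i}$ be its prediction for pair $i$ at $\phi_{t,i}$. The complexity of the instance is
$$\mathcal C=\min_f\Big\{|f|+\sum_{t=1}^T\sum_{i\in\mathcal A_t}(f_{t,i}-p_{t,i})^2\Big\}.$$
The NO knows neither $\mathcal C$ nor the minimizing model.

## IV. Self-Auditing Client Selection

### A. The Policy

SACS runs in epochs. Its exploration level $\gamma$ starts at the smallest power of two that is at least $\sqrt{A/T}$. Put
$$n_0=A(H+1)2^{DH+1},\qquad \Lambda=16\ln(2n_0|\mathcal F|T).$$

**Initialization Phase:** An *audit class* is a triple $c=(i,Q,g)$, where $Q$ is a cube and $g\in\{\gamma,2\gamma,4\gamma,\dots,1\}$. There are at most $n_0$ classes. Each receives an independent uniform variable $V_c\in(0,1]$, which stays fixed throughout the epoch.

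Each pair also starts an exponential-weights predictor over its models, with square loss and learning rate $1/2$. Under the prior, each cube of depth less than $H$ is split with probability $1/2$, and each leaf receives a uniform member of $\mathcal F$. The prediction $\hat p_{t,i}$ is the weighted mean.

**Identification Phase:** Write $\hat\mu(S)=\mu(S;\hat p_t)$. For each $i\in\mathcal A_t$, obtain $S_{t,i}\ni i$ from the oracle at $\hat p_t$. Let $\hat S_t$ be the best of these sets under $\hat\mu$. Let $g_{t,i}$ be the smallest element of $\{\gamma,2\gamma,4\gamma,\dots,1\}$ that is at least
$$\big(\hat\mu(\hat S_t)-\hat\mu(S_{t,i})\big)/K,$$
and put $w_{t,i}=\gamma/g_{t,i}$. We write $(t,i)\in c$ for the $H+1$ classes $c=(i,Q,g_{t,i})$ with $\phi_{t,i}\in Q$.

**Selection Phase:** Draw $I_t$ uniformly from $[A]$ and $U_t$ uniformly from $[0,1]$. A class $c\ni(t,I_t)$ *records* the round if $U_tV_c\le w_{t,I_t}$. If some class records, play $S_{t,I_t}$. Otherwise play $\hat S_t$.

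**Update Phase:** If $I_t\in\mathcal A_t$ and $U_t\le w_{t,I_t}$, update the predictors of all pairs in $S_{t,I_t}$. No other round trains the predictors.

**Audit Phase:** For $c=(i,Q,g)$ and $\varphi\in\mathcal F$, let $G_{c,\varphi}(t)$ be the sum of
$$(X_{u,i}-\hat p_{u,i})^2-(X_{u,i}-\varphi(\phi_{u,i}))^2$$
over the rounds $u\le t$ recorded by $c$. Define
$$W_c(t)=\max_{u\le t}\max_{\varphi\in\mathcal F}\big(G_{c,\varphi}(u)-\Lambda\big)_+ .$$
If $\gamma<1$ and $\sum_cW_c(t)\ge\gamma^2T/A$, raise an *alarm*: double $\gamma$ and begin a fresh epoch.

Each class thus multiplies its exploration rate by the heavy-tailed factor $1/V_c$. This costs only logarithmic factors on average, while a few classes are examined closely. The extra samples do not train the predictors, so the errors being audited are independent of the $V_c$.

### B. Performance Analysis

We split the regret of one epoch into
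$$R_{\rm explore}=\sum_t\big[\hat\mu(\hat S_t)-\mu(S_t;p_t)\big],\qquad R_{\rm miss}=\sum_t\big[\delta\mu(S_t^*;p_t)-\hat\mu(\hat S_t)\big].$$
The following lemmas hold conditionally on any history at the start of an epoch with level $\gamma$.

**Lemma 1** (Alarm probability). *The epoch raises an alarm with probability at most $2A\Lambda^3\mathcal C/(\gamma^2T)$.*

*Proof.* See Appendix A. □

**Lemma 2** (Exploration cost). $\mathbb E[R_{\rm explore}]\le2\Lambda^2K\gamma T+2\Lambda^{5/2}\sqrt{KAT\mathcal C}$.

*Proof.* See Appendix B. □

**Lemma 3** (Missed utility). $\mathbb E[R_{\rm miss}]\le13K\gamma T+18K\Lambda\sqrt{AT\mathcal C}$.

*Proof.* See Appendix C. □

Lemma 3 is the main step. The usual inverse-gap analysis has a term of order $KA\mathcal C/\gamma$, which is large when $\gamma$ is too small. The audit ends the epoch before that loss accumulates.

**Theorem 1** (Oracle inequality). *For a universal constant $C$, SACS satisfies*
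$$\mathbb E[R^\delta(T)]\le C\Lambda^{7/2}K\sqrt{AT\mathcal C}.$$

*Proof.* See Appendix D. □

Call a function $(\beta,L)$-smooth if, on every cube of side $h$, it is within $Lh^\beta$ of a polynomial of degree less than $\beta$. Hölder functions have this property by Taylor's theorem.

Let $\mathcal F_q$ be a $1/T$-net, in the supremum norm, of the polynomials of degree at most $q$ that are bounded by $2$ on the unit cube. Clip its members to $[0,1]$. A volume argument gives such a net with $\ln|\mathcal F_q|\le\binom{q+D}{D}\ln(1+4T)$. Below, $\tilde O$ hides powers of $\ln(AT)$ and constants that depend on the function class and $D$.

**Theorem 2** (Free adaptation). *Suppose $p_{t,i}=p_i(\phi_{t,i})$ and every $p_i$ is $(\beta,L)$-smooth. Suppose that, for every $h$, the contexts of each pair meet $O(h^{-d})$ cubes of side $h$, where $1\le d\le D$. Then SACS with $\mathcal F_{\lceil\ln T\rceil}$ satisfies*
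$$\mathbb E[R^\delta(T)]=\tilde O\big(KA\,T^{(\beta+d)/(2\beta+d)}\big).$$
*The same holds with a fixed degree $q$ for all $\beta\le q+1$.*

*Proof.* See Appendix D. □

The choice $d=D$ is always valid, and the policy uses none of $\beta$, $L$ and $d$. For two actions and $\delta=1$, every policy has worst-case regret $\Omega(T^{(\beta+D)/(2\beta+D)})$ even when $\beta$ is known [5], [7]. We do not claim that the dependence on $K$ and $A$ is optimal.

### C. Complexity Analysis

Each round makes at most $A$ oracle calls. By the context-tree recursion [19], the remaining work is polynomial in $A$, $H$, $2^D$ and $|\mathcal F|$. A class is created only when first visited. SACS therefore runs in polynomial time for fixed $D$ and $q$, and in quasi-polynomial time for $q=\lceil\ln T\rceil$.

## V. Adaptation under a Margin Condition

### A. Model

Smaller regret is possible when near-ties are rare. We study this in the two-action model of [2], [5], which corresponds to two clients competing for one slot.

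The triples $(x_t,X_{t,+},X_{t,-})$ are i.i.d., with outcomes in $[0,1]$. The context law $\nu$ has density in $[1/\kappa,\kappa]$ on $[0,1]^D$. Let $\Delta(x)=\mathbb E[X_{t,+}-X_{t,-}\mid x_t=x]$. The class $\mathcal P(\beta,\alpha)$ requires
$$|\Delta(x)-\Delta(y)|\le L\|x-y\|_\infty^\beta,\qquad \nu(0<|\Delta|\le u)\le C_0u^\alpha\quad(u>0).$$
We take $\alpha\ge0$, $0<\beta\le1$ and $\alpha\beta\le1$. The last restriction is standard, since otherwise $\Delta$ cannot change sign [5].

The regret $R(T)$ is measured against the better action at each context. For known $\beta$, its minimax exponent is [5], [6]
$$\zeta=\zeta(\beta)=\frac{\beta+D-\alpha\beta}{2\beta+D}.$$

### B. The Policy SACS-M

The inputs are $\theta\in(0,1]$ and $\alpha_0\in\{0,\alpha\}$. The choice $\alpha_0=0$ needs no knowledge of the class. Put $\lambda=(\ln T)^2$.

Each epoch has an allowance $\mathcal E$, initially $T^\theta$. An alarm doubles $\mathcal E$ and starts a fresh epoch. Within an epoch, the policy maintains an undecided region $\mathcal U$, initially $[0,1]^D$, and disjoint *layers* $\mathcal L$, each with a label $\sigma\in\{\pm1\}$. The first stage has length $100$, and a stage of length $s$ is followed by one of length $\lfloor1.01s\rfloor$.

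In a stage of length $s$, a *piece* is a set $P=Q\cap\mathcal U$ or $P=Q\cap\mathcal L$, where $Q$ is a cube. Write
$$n_P=s\operatorname{vol}(P),\qquad \tau_P=\lambda(1+\sqrt{n_P}).$$

**Probe Phase:** At the start of the stage, each piece $P=Q\cap\mathcal L$ with $n_P\ge1$ independently becomes an active *probe* with probability
$$\min\Big\{1,\frac{\mathcal E\sqrt{n_P}}{s\operatorname{vol}(\mathcal L)}\Big\}.$$

**Selection Phase:** If $x_t$ lies in $\mathcal U$ or in an active probe, play a uniform sign $a_t$ and compute $Y_t=2a_tX_{t,a_t}$. Otherwise play the label at $x_t$. Let $\Sigma_P$ be the running sum of $Y_t$ over the rounds of this stage with $x_t\in P$. A probe is dropped when $\sigma\Sigma_P\ge\tau_P$. It raises an alarm when $\sigma\Sigma_P\le-\tau_P$.

**Labeling Phase:** At the end of the stage, for $b\in[0,1]$, call a cube $Q$ of side $h$ *$b$-significant* if $P=Q\cap\mathcal U$ satisfies
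$$|\Sigma_P|\ge\tau_P+\lambda n_Ph^b.$$
Let $M_b$ be the sum of $|\Sigma_P|$ over the maximal $b$-significant cubes. This is a right-continuous step function of $b$. Let $M=\max_bM_b$.

If $M\ge\mathcal E$, take the smallest $b$ with $M_b\ge M/6$. Remove its maximal significant pieces from $\mathcal U$, and group them into at most two new layers labeled by the sign of $\Sigma_P$. Raise an alarm if a new layer has volume greater than $\lambda(\mathcal E/s)^{\alpha_0/(1+\alpha_0)}$.

### C. Performance Analysis

Let $\Psi=s\int_{\mathcal U}|\Delta|\,d\nu$ at the start of a stage. Let $\Gamma(s)=\lambda^cs^\zeta$, where $c$ is a sufficiently large constant depending on the class. Write $z_-=\max\{-z,0\}$. For large $T$, the next two lemmas hold on an event of probability at least $1-1/T$.

**Lemma 4** (Labeling). *Every stage has $\Psi\le4(\mathcal E+\Gamma(s))$. A layer created by a stage with $\mathcal E\ge4\Gamma(s)$ has $\sigma\Delta>0$ throughout and never causes an alarm.*

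*Proof.* See Appendix E. □

**Lemma 5** (Auditing). *If a layer is present during a stage of length $s$ that is completed without an alarm, then*
$$s\int_{\mathcal L}(\sigma\Delta)_-\,d\nu=\tilde O\big(s^\zeta+s\operatorname{vol}(\mathcal L)/\mathcal E\big).$$

*Proof.* See Appendix F. □

**Theorem 3** (Upper bound). *Uniformly over $\mathcal P(\beta,\alpha)$, SACS-M satisfies*
$$\mathbb E[R(T)]=\tilde O\Big(T^\theta+T^{\zeta(\beta)}+T^{1-\theta\frac{\beta+D}{\beta+D-\alpha_0\beta}}\Big).$$
*In particular, the single policy with $\theta=1/2$ and $\alpha_0=0$ has regret $\tilde O(T^{\zeta(\beta)})$ whenever $\alpha\beta\le D/2$. For $D\ge2$, this covers every class.*

*Proof.* See Appendix G. □

**Theorem 4** (Lower bound). *Let $\beta\le\bar\beta\le\min\{1,1/\alpha\}$, and let $L$ and $C_0$ exceed constants depending on $\alpha$ and $D$. If a policy has expected regret at most $\bar R\ge1$ throughout $\mathcal P(\bar\beta,\alpha)$, then its worst-case expected regret on $\mathcal P(\beta,\alpha)$ is*
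$$\Omega\Big(T^{\zeta(\beta)}+T\,\bar R^{-\frac{\beta+D}{\beta+D-\alpha\beta}}\Big).$$

*Proof.* See Appendix H. □

These theorems determine the whole trade-off. Fix $\alpha$ and $\bar\beta$, and define
$$r_\theta(\beta)=\max\Big\{\theta,\ \zeta(\beta),\ 1-\theta\frac{\beta+D}{\beta+D-\alpha\beta}\Big\}.$$
The classes are nested. By Theorem 4, a policy with regret exponent $\theta$ at $\bar\beta$ has $\theta\ge\zeta(\bar\beta)$, and its exponent is at least $r_\theta(\beta)$ at every $\beta\le\bar\beta$. Conversely, for each $\theta\in[\zeta(\bar\beta),1]$ we have $r_\theta(\bar\beta)=\theta$, and SACS-M with $\alpha_0=\alpha$ achieves the entire curve $r_\theta$.

## VI. Examples

In the setting of [1], where $D=2$ and $\beta=1$, the guarantee for COCS is $\tilde O(T^{4/5})$ and uses $\beta$. SACS has regret $\tilde O(T^{3/4})$ without it.

The table gives the best exponent at $\beta$ among policies that are minimax at $\bar\beta$.

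| $D$ | $\alpha$ | $\bar\beta$ | $\beta$ | Known smoothness | Unknown smoothness |
|---|---|---|---|---|---|
| 2 | 0 | 1 | 1/2 | 5/6 | 5/6 |
| 2 | 4 | 1/4 | 1/8 | 13/18 | 13/18 |
| 1 | 1 | 1 | 3/4 | 2/5 | 5/12 |
| 1 | 4 | 1/4 | 1/8 | 1/2 | 7/10 |

## VII. Conclusion

Context-aware client selection does not require a partition or a smoothness exponent in advance. Random local audits give the minimax order for all Hölder classes at once. Under a margin condition with $\beta\le1$, a polynomial price arises only in dimension one, and we have determined it exactly. The margin problem for $\beta>1$, the best dependence on the network size, and the empirical performance of the policies remain open.

## Appendix A: Proof of Lemma 1

In Appendices A–C, condition on the history before the epoch and continue the epoch to round $T$, ignoring alarms. The actual epoch is an initial segment of this run. Sums start at its first round, and $i$ ranges over $\mathcal A_t$.

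The training rule does not involve $V=(V_c)$. Hence the whole sequence of predictions, oracle sets and gaps is independent of $V$. Put
$$e_{t,i}=p_{t,i}-\hat p_{t,i},\qquad d_{t,i}=\sum_{j\in S_{t,i}}e_{t,j}^2\ \ge\ e_{t,i}^2.$$
We use $\Lambda\ge\max\{H+1,\ 1+\ln(1/\gamma),\ 2\ln(4|\mathcal F|)\}$.

*Prediction error.* A tree with $k$ leaves has fewer than $2k$ nodes. A one-pair model with $k$ cubes therefore has prior mass at least $(4|\mathcal F|)^{-k}$. Square loss on $[0,1]$ is $1/2$-exp-concave, so the predictor's training loss exceeds that of this model by at most $2k\ln(4|\mathcal F|)$.

Given the past, round $t$ trains on $S_{t,i}$ through $I_t=i$ with probability $w_{t,i}/A$, independently of $X_t$. Compare with the model attaining $\mathcal C$, take expectations and sum over pairs. This gives
$$\mathbb E\sum_{t,i}\frac{w_{t,i}}A\,d_{t,i}\le\Lambda\mathcal C.\tag{1}$$

*Recording rates.* For $c=(i,Q,g)$, let $w_c=\gamma/g$. Given $V$ and the past, a visit to $c$ is recorded with probability
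$$\rho_c=\min\{1,w_c/V_c\}/A.$$
We have $\mathbb E\rho_c=w_c(1+\ln(1/w_c))/A\le\Lambda w_c/A$, and each visit belongs to $H+1$ classes. So, for nonnegative $a_{t,i}$ determined by the sequence of predictions,
$$\mathbb E\sum_c\rho_c\sum_{(t,i)\in c}a_{t,i}\le\Lambda^2\,\mathbb E\sum_{t,i}\frac{w_{t,i}}A\,a_{t,i}.\tag{2}$$

*Concentration.* Fix $c$ and $\varphi$, and write $b=p_{t,i}-\varphi(\phi_{t,i})$. Let $E_c(t)$ and $B_{c,\varphi}(t)$ be the sums of $e^2$ and $b^2$ over all visits to $c$ up to round $t$.

On a visit, the increment of $G_{c,\varphi}$ is at most $1$ in absolute value. Its conditional mean is $\rho_c(e^2-b^2)$, and its conditional second moment is at most $8\rho_c(e^2+b^2)$. Apply $\exp(y)\le1+y+y^2$ to $\pm1/16$ times the increment, and then Ville's inequality. Except with probability $2\exp(-\Lambda/16)$, for all $t$,
$$\frac{\rho_c}2\big(E_c(t)-3B_{c,\varphi}(t)\big)-\Lambda\ \le\ G_{c,\varphi}(t)\ \le\ \frac32\rho_cE_c(t)+\Lambda.\tag{3}$$
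Let $\mathcal G$ be the event that (3) holds for all $c$ and $\varphi$. Then $\mathbb P(\mathcal G)\ge1-1/T$.

On $\mathcal G$, we have $\sum_cW_c(T)\le\frac32\sum_c\rho_cE_c(T)$. By (1) and (2), the right side has mean at most $\frac32\Lambda^3\mathcal C$. Markov's inequality bounds the alarm probability by
$$\frac1T+\frac{3A\Lambda^3\mathcal C}{2\gamma^2T}\le\frac{2A\Lambda^3\mathcal C}{\gamma^2T}.\qquad\square$$

## Appendix B: Proof of Lemma 2

The Lipschitz condition and Cauchy–Schwarz give
$$\hat\mu(\hat S_t)-\mu(S_{t,i};p_t)\le\ell_{t,i}:=Kg_{t,i}+\sqrt{Kd_{t,i}}.$$
These bounds are nonnegative, so we may sum them up to round $T$.

Write $\hat S_t=S_{t,k_t}$. Then $g_{t,k_t}=\gamma$ and $w_{t,k_t}=1$. By (1) and Cauchy–Schwarz,
$$\mathbb E\sum_t\ell_{t,k_t}\le K\gamma T+\sqrt{KAT\Lambda\mathcal C}.$$
This covers the rounds in which no class records. By (2) and (1), the other rounds contribute at most
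$$\Lambda^2\,\mathbb E\sum_{t,i}\frac{w_{t,i}}A\ell_{t,i}\le\Lambda^2\big(K\gamma T+\sqrt{KT\Lambda\mathcal C}\big),$$
because $w_{t,i}g_{t,i}=\gamma$ and $\sum_{t,i}w_{t,i}/A\le T$. Adding the two bounds proves the lemma. □

## Appendix C: Proof of Lemma 3

The claim is trivial for $\gamma=1$, so let $\gamma<1$. Let $\tau$ be the last round of the actual epoch. Choose $j_t\in S_t^*$ to maximize $|e_{t,j}|$. Then
$$\delta\mu(S_t^*;p_t)\le\delta\hat\mu(S_t^*)+K|e_{t,j_t}|\le\hat\mu(S_{t,j_t})+K|e_{t,j_t}|.$$
The rounding of gaps gives $\hat\mu(\hat S_t)-\hat\mu(S_{t,j})\ge K(g_{t,j}-\gamma)/2$. Therefore
$$R_{\rm miss}\le\frac{K\gamma T}2+K\sum_{t\le\tau}z_t,\qquad z_t=\big(|e_{t,j_t}|-g_{t,j_t}/2\big)_+.\tag{4}$$

*Step 1: separating the detectable error.* Fix a model $f$ attaining $\mathcal C$. Let $\mathcal K$ be the set of classes $(i,Q,g)$ such that $Q$ is a cube of $f$ for pair $i$. Every visit belongs to exactly one of them, and $|\mathcal K|\le(H+1)|f|$. For $c\in\mathcal K$, let $B_c=B_{c,\varphi}$, where $\varphi$ is the function used by $f$ on that cube. Define
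$$F_c(t)=\max_{u\le t}\big(E_c(u)-3B_c(u)-6A\Lambda\big)_+,$$
$$y_c(t)=\frac{w_cF_c(t)}{6A\Lambda},\qquad Z(t)=\sum_{c\in\mathcal K}y_c(t).$$
These processes are nondecreasing and independent of $V$. With $J_c=3B_c(T)+6A\Lambda$, we have $E_c\le F_c+J_c$ and $\sum_{c\in\mathcal K}J_c\le6A\Lambda^2\mathcal C$.

Evaluate the processes at $\tau-1$, and let $N_c$ count the rounds $t<\tau$ with $(t,j_t)\in c$. Since $(|e|-g/2)_+\le\min\{|e|,e^2/(2g)\}$, these rounds contribute at most $\min\{\sqrt{N_cE_c},\,E_c/(2g)\}$ to $\sum z_t$.

If $F_c\le J_c$, this is at most $\sqrt{2N_cJ_c}$. Otherwise it is at most $F_c/g=6A\Lambda y_c/\gamma$. As $\sum_cN_c\le T$ and $z_\tau\le1$,
$$\sum_{t\le\tau}z_t\le1+\Lambda\sqrt{12AT\mathcal C}+\frac{6A\Lambda}\gamma Z(\tau-1).\tag{5}$$

*Step 2: detectable error produces evidence.* We claim that, on $\mathcal G$,
$$W_c(t)\ge\Lambda\xi_c(t),\qquad \xi_c(t):=\max\{1,y_c(t)\}\,\mathbf 1\{V_c\le y_c(t)\}.\tag{6}$$
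Suppose $V_c\le y_c(t)$. Then $F_c(t)>0$. Applying (3) at the round that attains $F_c(t)$ gives $W_c(t)\ge x-2\Lambda$, where $x=\rho_c(F_c(t)+6A\Lambda)/2$.

Since $\rho_c\ge w_c/A$, we have $x\ge3\Lambda y_c(t)$. We also have $x\ge3\Lambda$. This is immediate if $\rho_c=1/A$, and otherwise $x\ge3\Lambda y_c(t)/V_c\ge3\Lambda$. These two bounds prove (6).

*Step 3: evidence ends the epoch.* Condition on the sequence of predictions. The variables $\xi_c(t)$ are then independent across $c$. The conditional mean of $\exp(-\xi_c(t))$ is $1-(1-\exp(-1))y_c(t)$ when $y_c(t)\le1$, and $\exp(-y_c(t))$ otherwise. In both cases it is at most $\exp(-y_c(t)/2)$.

Let $k=\gamma^2T/(A\Lambda)$. For $u>0$, let $t_u$ be the first round with $Z(t)\ge u$, if there is one. This round is fixed by the conditioning. If $\mathcal G$ holds and $Z(\tau-1)\ge u$, then no alarm occurred at $t_u$, so (6) gives $\sum_{c\in\mathcal K}\xi_c(t_u)<k$. By Markov's inequality,
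$$\mathbb P\big(\mathcal G,\ Z(\tau-1)\ge u\big)\le\exp(k-u/2).$$
Integrating over $u$ gives $\mathbb E[Z(\tau-1)\mathbf 1_{\mathcal G}]\le2k+2$.

The complement of $\mathcal G$ contributes at most $1$ to $\mathbb E\sum z_t$. From (5) and $A/\gamma\le\sqrt{AT}$, we obtain
$$\mathbb E\sum_{t\le\tau}z_t\le12\gamma T+18\Lambda\sqrt{AT\mathcal C}.$$
Substituting into (4) proves the lemma. □

## Appendix D: Proofs of Theorems 1 and 2

Put $\gamma_*^2=2A\Lambda^3\mathcal C/T$. By Lemma 1, the epoch with level $\gamma$ is reached with probability at most $\min\{1,4\gamma_*^2/\gamma^2\}$. This also holds for the first epoch, whose level is below $2\gamma_*$. Summing over powers of two,
$$\sum_\gamma\gamma\min\{1,4\gamma_*^2/\gamma^2\}\le8\gamma_*.$$
There are at most $H+1\le\Lambda$ epochs. Lemmas 2 and 3 now give
$$\mathbb E[R^\delta(T)]=O\big(K\Lambda^2\gamma_*T+K\Lambda^{7/2}\sqrt{AT\mathcal C}\big),$$
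which is Theorem 1.

For Theorem 2, let $h$ be the largest power of two not exceeding $T^{-1/(2\beta+d)}$. Its depth is at most $H$. We may assume that $T$ is large enough that $Lh^\beta\le1$ and $q\ge\beta-1$.

For each pair, split exactly the occupied cubes of side greater than $h$. This gives $\tilde O(Ah^{-d})$ leaves in total. On an occupied leaf, the approximating polynomial is bounded by $2$, so a member of $\mathcal F_q$ has error at most $Lh^\beta+1/T$. Hence
$$\mathcal C=\tilde O\big(Ah^{-d}+ATh^{2\beta}\big)=\tilde O\big(AT^{d/(2\beta+d)}\big),$$
and Theorem 1 applies. □

## Appendix E: Proof of Lemma 4

Throughout Appendices E–G, $T$ exceeds a constant depending on the class.

*Concentration.* Draw $a_t$ and define $Y_t$ in every round, whether or not they are used. Then $|Y_t|\le2$ and $\mathbb E[Y_t\mid x_t]=\Delta(x_t)$. For a piece $P$, let $m_P=s\int_P\Delta\,d\nu$.

Given the start of the stage, the variables $Y_t\mathbf 1\{x_t\in P\}$ are i.i.d., with total variance at most $4\kappa n_P$. By the maximal Bernstein inequality, their partial sums satisfy
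$$|\Sigma_P(j)-(j/s)m_P|\le\tau_P/2\quad\text{for all }j\le s,\tag{7}$$
except with probability $\exp(-\Omega(\lambda))$. There are polynomially many stages and pieces, so (7) holds for all of them with probability at least $1-1/(2T)$. We assume this event.

*A covering.* For $s\le T$, put $\epsilon=s^{-\beta/(2\beta+D)}$. The margin condition gives
$$s\int_{|\Delta|\le\epsilon}|\Delta|\,d\nu\le C_0s^\zeta.\tag{8}$$
Let $v$ range over the values $\epsilon,2\epsilon,4\epsilon,\dots$ below $1$. Let $h_v$ be the largest power of two with $h_v^\beta\le v/\lambda^2$. Since $2\beta+D>1$, we have $h_v\ge2^{-H}$ for large $T$.

Let $\mathcal Q_v$ consist of the cubes of side $h_v$ that contain a point with $v<|\Delta|\le2v$. On each of them, $\Delta$ has constant sign and $v/2\le|\Delta|\le3v$. The margin condition gives $|\mathcal Q_v|\le\kappa C_0(3v)^\alpha h_v^{-D}$. Thus
$$|\mathcal Q_v|/v=\tilde O(v^{\alpha-1-D/\beta})=\tilde O(s^\zeta).\tag{9}$$

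Call a piece inside a cube of $\mathcal Q_v$ *heavy* if $n_P\ge n_v:=\lambda^3/v^2$. A heavy piece has $\tau_P\le2n_Pv/\sqrt\lambda$, so
$$|m_P|\ge\frac{n_Pv}{2\kappa}\ge\frac32\tau_P+\frac{n_Pv}\lambda.\tag{10}$$
A piece in such a cube that is not heavy has $s\int_P|\Delta|\,d\nu\le3\kappa vn_v=\tilde O(1/v)$.

*Significant cubes.* Consider a completed stage. By (7), a piece that is significant for any $b$ has $\Sigma_P$ and $m_P$ of the same sign, with $|\Sigma_P|/2\le|m_P|\le3|\Sigma_P|/2$. In particular, $M\le2\Psi$.

If $\Delta$ vanishes somewhere in a cube of side $h$, then $|m_P|\le\kappa Ln_Ph^\beta$, so the cube is not $\beta$-significant. A $b$-significant cube with $b\le\beta$ is $\beta$-significant. On such a cube, $\Delta$ therefore has the sign of $\Sigma_P$ throughout.

By (7) and (10), every $Q\in\mathcal Q_v$ with $Q\cap\mathcal U$ heavy is $\beta$-significant. The part of $\mathcal U$ outside the $\beta$-significant cubes is therefore controlled by (8) and (9). Choosing $c$ large enough, we obtain
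$$\Psi\le\tfrac32M_\beta+\Gamma(s).\tag{11}$$

*The bound on $\Psi$.* In the first stage, $\Psi\le100\le\Gamma(s)$. Suppose a completed stage has $\Psi\ge3\mathcal E+2\Gamma(s)$. Then (11) gives $M\ge\Psi/3\ge\mathcal E$, so labeling occurs. It removes at least $M_b/2\ge M/12\ge\Psi/36$ from $\Psi$. Since $1.01\cdot35/36<1$, the next value of $\Psi$ is smaller.

Otherwise, the next value is at most $1.01(3\mathcal E+2\Gamma(s))$. Induction proves the first claim.

*Correct layers.* Suppose labeling occurs with $\mathcal E\ge4\Gamma(s)$. Then $\Gamma(s)\le M/4$, and (11) gives
$$M_\beta\ge\tfrac23(M/2-M/4)=M/6.$$
The chosen $b$ is thus at most $\beta$, so $\sigma\Delta>0$ on each new layer. By (7), no probe in such a layer raises an alarm.

The volume test is vacuous when $\alpha_0=0$. When $\alpha_0=\alpha$, put $u=(\mathcal E/s)^{1/(1+\alpha)}$. Since $\Psi\le5\mathcal E$ and $\Delta\ne0$ on the layer,
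$$\nu(\mathcal L)\le C_0u^\alpha+\frac{5\mathcal E}{su}=(C_0+5)u^\alpha.$$
Hence $\operatorname{vol}(\mathcal L)\le\lambda u^\alpha$, and the layer passes the test. □

## Appendix F: Proof of Lemma 5

Fix a stage with $s\le T$, a layer and a value $v$. Consider the cubes of $\mathcal Q_v$ on which $\sigma\Delta<0$. Let $\mathcal H$ consist of their subcubes $Q$, including the cubes themselves, for which $Q\cap\mathcal L$ is heavy. No cube of depth $H$ is in $\mathcal H$, since its piece has $n_P\le1$.

By (7), a probe on a member of $\mathcal H$ is never dropped. By (7) and (10), it raises an alarm by the end of the stage. The members of $\mathcal H$ are probed independently, each with probability at least $\min\{1,\pi\}$, where
$$\pi=\frac{\mathcal E\sqrt{n_v}}{s\operatorname{vol}(\mathcal L)}.$$
If $|\mathcal H|\ge\lambda/\pi$, the probability that none is probed is at most $\exp(-\lambda)$. We exclude this event for all stages, layers and $v$, at a total probability cost of at most $1/(2T)$. A stage completed without an alarm then has $|\mathcal H|<\lambda/\pi$.

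The points of $\mathcal L$ with $v<-\sigma\Delta\le2v$ are covered by pieces that are not heavy and whose cubes are either in $\mathcal Q_v$ or children of members of $\mathcal H$. Their contribution to $s\int_{\mathcal L}(\sigma\Delta)_-\,d\nu$ is at most
$$3\kappa vn_v\big(|\mathcal Q_v|+2^D\lambda/\pi\big)=\tilde O\big(s^\zeta+s\operatorname{vol}(\mathcal L)/\mathcal E\big),$$
by (9). Summing over $v$ and adding (8) proves the lemma. □

## Appendix G: Proof of Theorem 3

The excluded events contribute at most $1$ to the expected regret. Outside them, Lemma 4 shows that no alarm occurs once $\mathcal E\ge4\Gamma(T)$. Hence
$$T^\theta\le\mathcal E\le\max\{T^\theta,8\Gamma(T)\}.\tag{12}$$
There are $O(\ln T)$ epochs satisfying (12), each with $O(\ln T)$ stages and layers. Every stage has $s\le1.01T$. It therefore suffices to bound one stage.

Given the past, the expected regret of a round is at most
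$$\int_{\mathcal U}|\Delta|\,d\nu+\sum_{\mathcal L}\int_{\mathcal L}(\sigma\Delta)_-\,d\nu+\sum_{P\text{ active}}\int_P(\sigma\Delta)_+\,d\nu.$$

*Undecided region.* The first term sums to at most $\Psi=\tilde O(\mathcal E+T^\zeta)$.

*Layers.* The layers created by the preceding stage contribute at most $1.01$ times that stage's $\Psi$. An older layer was present in the preceding stage, so Lemma 5 applies to it.

Such a layer contributes nothing unless it was created by a stage of length $s'$ with $\mathcal E<4\Gamma(s')$. In that case,
$$\mathcal E/s'=\tilde O\big(\mathcal E^{1-1/\zeta}\big)=\tilde O\Big(\mathcal E^{-\frac{\beta(1+\alpha)}{\beta+D-\alpha\beta}}\Big).$$
The layer passed the volume test. For both choices of $\alpha_0$, it follows that $\operatorname{vol}(\mathcal L)=\tilde O(\mathcal E^{-\alpha_0\beta/(\beta+D-\alpha_0\beta)})$. Consequently,
$$s\sum_{\mathcal L}\int_{\mathcal L}(\sigma\Delta)_-\,d\nu=\tilde O\Big(\mathcal E+T^\zeta+T\mathcal E^{-\frac{\beta+D}{\beta+D-\alpha_0\beta}}\Big).\tag{13}$$

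*Probes.* Suppose a probe is active for the first $j$ rounds of the stage. The dropping rule gives $\sigma\Sigma_P(j)\le\tau_P+2$, so (7) gives $j\int_P\sigma\Delta\,d\nu\le2\tau_P$. Thus
$$j\int_P(\sigma\Delta)_+\,d\nu\le2\tau_P+s\int_P(\sigma\Delta)_-\,d\nu.$$
Each point lies in at most $H+1$ probes, so the last terms sum to at most $H+1$ times (13).

For one layer, the expected sum of $\tau_P$ over the chosen probes is at most
$$\sum_P\frac{\mathcal E\sqrt{n_P}}{s\operatorname{vol}(\mathcal L)}\cdot2\lambda\sqrt{n_P}\le2\lambda(H+1)\mathcal E.$$
Combining these bounds with (12) proves the regret bound. The last claim of the theorem follows because $\zeta\ge1/2$ exactly when $\alpha\beta\le D/2$. □

## Appendix H: Proof of Theorem 4

Let $\nu$ be uniform, and let the outcomes of actions $-$ and $+$ be Bernoulli with means $1/2$ and $1/2+\Delta$. For a power of two $h\le1$, put $\epsilon=h^\beta/4$ and
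$$\Delta_0(x)=-\tfrac14\max\{h^\beta,x_1^{1/\alpha}\},$$
with $\Delta_0=-\epsilon$ when $\alpha=0$. The slab $\{x_1\le h^{\alpha\beta}\}$ contains $J\ge h^{\alpha\beta-D}/2$ grid cubes of side $h$. Call their centers $c_j$.

For $\omega\in\{0,1\}^J$, obtain $\Delta_\omega$ by replacing $\Delta_0$ on each cube with $\omega_j=1$ by
$$\epsilon\,\psi\big(1-4\|x-c_j\|_\infty/h\big),\qquad \psi(u)=\operatorname{sgn}(u)|u|^\beta.$$
This function equals $-\epsilon$ on the boundary of the cube.

*Membership in the classes.* The function $\Delta_0$ is $\bar\beta$-Hölder with a constant depending only on $\alpha$. Since $|\psi(u)-\psi(u')|\le2|u-u'|^\beta$, the difference $\Delta_\omega-\Delta_0$ is $\beta$-Hölder with constant $4$.

For $u\ge\epsilon$, we have $\nu(|\Delta_\omega|\le u)\le(4u)^\alpha$. For $u<\epsilon$, this probability is at most
$$(4\epsilon)^\alpha D(u/\epsilon)^{1/\beta}\le D(4u)^\alpha.$$
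Thus $\Delta_0\in\mathcal P(\bar\beta,\alpha)$, and every $\Delta_\omega$ is in $\mathcal P(\beta,\alpha)$.

*One cube.* Let $\omega$ and $\omega'$ differ only in that $\omega_j=0$ and $\omega'_j=1$. Let $N_j$ count the plays of action $+$ in cube $j$. The Kullback–Leibler divergence between the two laws of the history is at most $22\epsilon^2\mathbb E_\omega N_j$.

On the core $\{\|x-c_j\|_\infty\le h/8\}$, we have $\Delta_\omega=-\epsilon$ and $\Delta_{\omega'}\ge\epsilon/2$. The Bretagnolle–Huber inequality states that the two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$. Apply it in each round, conditionally on the fresh context falling in the core. The expected regrets incurred in cube $j$ then satisfy
$$R_j(\omega)+R_j(\omega')\ge\frac\epsilon4\,T(h/4)^D\exp\big(-22\epsilon^2\mathbb E_\omega N_j\big).\tag{14}$$

*First term.* Take $h\asymp T^{-1/(2\beta+D)}$. Since $\mathbb E_\omega N_j\le Th^D$, the exponent in (14) is bounded. Summing over $j$ and averaging over $\omega$ gives regret $\Omega(J\epsilon Th^D)=\Omega(T^\zeta)$.

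*Second term.* Let $h$ be the largest power of two not exceeding $\bar R^{-1/(\beta+D-\alpha\beta)}$. Under $\Delta_0$, the hypothesis gives $\epsilon\sum_j\mathbb E_0N_j\le\bar R$. Some cube therefore satisfies
$$\epsilon^2\mathbb E_0N_j\le\epsilon\bar R/J\le1/2.$$
By (14), one of two members of $\mathcal P(\beta,\alpha)$ has regret
$$\Omega(Th^{\beta+D})=\Omega\Big(T\bar R^{-\frac{\beta+D}{\beta+D-\alpha\beta}}\Big).$$
Together, the two bounds prove the theorem. □
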